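# Tuning-free convex relaxation for matrix completion under every sampling pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of a $\mu$-incoherent $n\times n$ matrix of rank $r$ from noisy entries in arbitrary positions. In place of random sampling, we assume only that the rows and columns of the matrix come in random order, as they do in an i.i.d. latent factor model. We prove that a degree-weighted square-root nuclear norm program, applied to pieces of the pattern, predicts held-out entries of *any* pattern with total Huber error $\widetilde O(\sigma^2nr)$, apart from $n\,\mathrm{poly}(\mu r,\log n)$ entries. The method needs no knowledge of the noise level $\sigma$, the rank or the design, and the guarantee involves no condition number. We also prove that a sequence of such programs recovers the entire matrix from noiseless data whenever the pattern is $\mathrm{poly}(\mu r,\log n)$-vertex-connected.

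## 1 Introduction

In matrix completion one estimates a rank-$r$ matrix $L^\star\in\mathbb R^{n\times n}$ from
$$M_{ij}=L^\star_{ij}+E_{ij},\qquad (i,j)\in\Omega .$$
The problem is well understood when $\Omega$ is uniformly random. Nuclear norm minimization is exact without noise [CR09], and its penalized version has optimal error with noise [CCF+20]. Yang and Ma [YM22] showed that a square-root version attains this error without knowing the noise level.

Real patterns are far from uniform. Ratings cluster by market and date, surveys rotate their questions, and panels lack whole blocks. At general rank, existing algorithmic guarantees for such patterns pay one of two prices. Either the pattern must have special structure, such as resembling a uniform sample, or the error bound fails to vanish with the noise. Yang and Ma leave non-uniform sampling as an open problem. We take up its strongest form:

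*Is there a tuning-free convex method whose error is proportional to the noise level, at nearly linear sample size, for every sampling pattern?*

Recovery is impossible if the pattern can be aligned with the matrix. For example, a matrix with two constant diagonal blocks is not determined by the three quarters of its entries that lie outside one block. We exclude such alignment by taking the rows and columns in random order.

View a pattern $H$ as a bipartite graph on the rows $I$ and columns $J$ that it meets. Let $m$ be its number of edges, $d_w$ the degree of a vertex $w$, and $d$ the minimum degree. Let $A_H$ be its $I\times J$ adjacency matrix and $D_1,D_2$ its degree matrices. Define the *gap* and the weighted nuclear norm by
$$\gamma=1-\sigma_2(D_1^{-1/2}A_HD_2^{-1/2}),\qquad \|L\|_H=\|D_1^{1/2}LD_2^{1/2}\|_* .$$
Our basic estimator is
$$\min_{L\in\mathbb R^{I\times J}}\ \|\mathcal P_H(L-M)\|_{\rm F}+\lambda\|L\|_H,\qquad \lambda=\frac{C_\lambda}{\gamma\sqrt{md}} .\tag{1}$$
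For a regular pattern with constant gap, this is the estimator of [YM22].

**Our contributions.** We prove three results.

1. Program (1) succeeds on every connected pattern whose degrees exceed a fixed power of $\mu r\log n/\gamma$ (Theorem 1).
2. Applied to pieces of an arbitrary pattern, it has nearly optimal prediction error at every noise level (Theorem 2). This covers arbitrary unknown sampling probabilities.
3. Polylogarithmic vertex connectivity suffices to recover the whole matrix when $\mu r$ is bounded (Theorem 3). Logarithmic connectivity is needed in general.

The main technical step is a dual certificate supported on a deterministic graph. It is built from a flow on the graph, and all of its randomness comes from the order of the vertices.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the spectral, Frobenius, nuclear and entrywise maximum norms. Further, $\|\cdot\|_{\infty\to\infty}$ is the largest absolute row sum and $|\cdot|$ is the Euclidean norm. The map $\mathcal P_H$ zeroes the entries outside $H$. Constants, including those in $\lesssim$ and $O(\cdot)$, depend at most on the sub-Gaussian constant in Assumption 2, unless stated otherwise. We assume $n$ is large and treat convex programs as solved exactly.

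## 2 Main results

**Assumption 1.** The pattern is fixed and arbitrary. The matrix $L^\star$ is obtained from a fixed matrix by independent uniformly random permutations of its rows and of its columns.

**Assumption 2.** The $E_{ij}$ are i.i.d. and independent of $L^\star$, with mean zero, variance $\sigma^2\ge0$ and sub-Gaussian norm $O(\sigma)$.

**Assumption 3.** The matrix $L^\star=U^\star\Sigma^\star V^{\star\top}$ has rank $r\geq1$, and every row of $U^\star$ and $V^\star$ has squared norm at most $\mu r/n$.

Assumptions 2 and 3 are those of [YM22]. Assumption 1 covers two familiar settings.

- The matrix is fixed and the law of $\Omega$ is invariant under row and column permutations, as in uniform sampling. Relabel the data at random and condition on the relabelled pattern.
- The row factors are i.i.d., the column factors are i.i.d., and the two families and $\Omega$ are independent. Condition on the unordered factors.

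We begin with a single program. Put $K(\gamma)=(\mu r\log n/\gamma)^{C_0}$, where $C_\lambda$ and then $C_0$ are chosen as sufficiently large constants.

**Theorem 1.** *Under Assumptions 1–3, let $H$ have gap $\gamma>0$ and minimum degree $d\ge K(\gamma)$. With probability $1-O(n^{-6})$, every solution $\widehat L$ of (1) satisfies*
$$\|\mathcal P_H(\widehat L-L^\star)\|_{\rm F}^2\lesssim\frac{\sigma^2rm}{\gamma^2d},\qquad \|\widehat L-L^\star_{I\times J}\|_{\rm F}\lesssim\frac{\sigma r\,m^{3/2}}{(\gamma d)^{5/2}} .$$

A general pattern is first cut into pieces.

> **Algorithm 1.**
> 1. While edges of $\Omega$ remain, say $m_t$ of them, apply Lemma 1 below with all thresholds equal to $m_t/(8n)$. Remove the resulting subgraphs and call them *pieces*.
> 2. Hold out each edge independently with probability $1/2$.
> 3. On each piece, solve (1) for the graph of edges not held out. Use the solution to predict all entries of that piece, and predict zero where this is undefined.

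Let $\ell_\sigma(x)=\min\{x^2,\sigma|x|\}$, a Huber-type loss that is quadratic up to the noise level.

**Theorem 2.** *Under Assumptions 1–3, for every $\Omega$ there is a set $\Omega_0\subseteq\Omega$, determined by $\Omega$ and $\mu r$, with $|\Omega_0|\le n(\mu r\log n)^C$ and the following property. With probability $1-O(n^{-3})$, Algorithm 1 satisfies*
$$\sum_{e\in\Omega\setminus\Omega_0}\ell_\sigma(\widehat L_e-L^\star_e)\lesssim\sigma^2nr\log^5n .$$
*If $\sigma=0$, then on the same event $\widehat L_e=L_e^\star$ for all $e\in\Omega\setminus\Omega_0$.*

The sum includes the held-out entries, whose values the algorithm never reads. This gives a guarantee for arbitrary sampling probabilities.

**Corollary 1.** *Suppose instead that each entry $e$ is observed with an arbitrary fixed unknown probability $p_e$, independently of everything else. Let $\widetilde L_e$ be the prediction of Algorithm 1 on $\Omega\cup\{e\}$ with $e$ held out. Then*
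$$\sum_e p_e\,\mathbb E\min\Big\{1,\frac{(\widetilde L_e-L_e^\star)^2}{\sigma^2}\Big\}\le n(\mu r\log n)^C .$$
*For $\sigma=0$, the minimum is read as the indicator of $\widetilde L_e\ne L^\star_e$.*

Our last result concerns the entire matrix. Let $T^\star$ be the tangent space to the rank-$r$ matrices at $L^\star$.

**Theorem 3.** *Under Assumptions 1 and 3, suppose that $\Omega$, as a graph on all $2n$ vertices, is $(\mu r\log n)^C$-vertex-connected. There is a procedure consisting of at most $2n$ semidefinite programs of polynomial size, together with polynomially many graph and linear algebra operations, such that the following hold with probability $1-O(n^{-3})$.*

*(a) If $E=0$, the procedure returns $L^\star$. Its only input is the data.*

*(b) The minimizer $\Delta_{\rm or}=\arg\min_{\Delta\in T^\star}\|\mathcal P_\Omega(\Delta-E)\|_{\rm F}$ is unique. Given $r$, the procedure followed by one least-squares fit returns $L^\star+\Delta_{\rm or}+O(\|E\|_{\rm F}^2)$ as $E\to0$. This last constant may depend on $\Omega$ and $L^\star$.*

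We comment on these results.

**Optimality of the error.** Under uniform sampling with Gaussian noise, the minimax squared error summed over a sample is of order $\sigma^2nr$ [NW12]. Theorem 2 reaches this level in Huber loss for every pattern, up to logarithms. An exceptional set is unavoidable, since a row with fewer than $r$ observations is generically undetermined. In Theorem 3(b), $\Delta_{\rm or}$ is the oracle error of Candès and Plan [CP10]. For Gaussian noise it has the Cramér–Rao covariance.

**Necessity of connectivity.** Suppose fewer than $r$ vertices disconnect $\Omega$. Then generic factors on one side can be transformed while those vertices stay fixed, and no observation changes. Moreover, a band of width $c\log n$ fails for the two-block matrix of Section 1, because with high probability some row meets only columns of the other block.

**Tuning-free property.** Every parameter of Algorithm 1 is computed from the pattern. The singular values of $L^\star$ and the signal-to-noise ratio are unrestricted in Theorems 1 and 2.

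**Dense patterns.** If $d\gtrsim n$ and $\gamma\gtrsim1$, as in a panel with a missing block, Theorem 1 bounds the Frobenius error on all of $I\times J$ by $O(\sigma r\sqrt n)$. This is optimal for bounded rank.

**Limitations.** The exponents $C_0$ and $C$ are large and have not been optimized. For uniform sampling and well-conditioned matrices, [YM22] gives sharper bounds, including entrywise ones. Theorem 3(b) is a statement about the low-noise limit.

## 3 Outline of the proof

The proof has three steps: cutting the pattern, constructing a certificate, and controlling the noise.

Put $\nu=\mu r$. Let $u_i,v_j\in\mathbb R^r$ be the rows of $\sqrt n\,U^\star$ and $\sqrt n\,V^\star$, which we call *factors*. With $\Lambda=\Sigma^\star/n$,
$$L^\star_{ij}=u_i^\top\Lambda v_j,\qquad |u_i|^2,|v_j|^2\le\nu,\qquad \frac1n\sum_iu_iu_i^\top=\frac1n\sum_jv_jv_j^\top=I_r .$$

**Step 1: Cutting the pattern.** We use a standard expander decomposition, proved in Appendix B. Let $\gamma_0=c/\log^2n$ for a small constant $c$.

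**Lemma 1.** *Consider a bipartite multigraph with $1\le m\le n^2$ edges and vertex thresholds $t_a\ge0$ satisfying $\sum_at_a\le m/4$. In polynomial time one can find vertex-disjoint subgraphs containing at least $m/2$ edges in total, such that each has gap at least $\gamma_0$ and each of their vertices $a$ has degree at least $t_a$.*

**Step 2: A dual certificate.** Theorem 3 requires a certificate that can use factors recovered earlier. Partition the rows of $H$ into *cells*, and do the same with its columns. A cell with one vertex is a *point*, and any other cell is a *block*. Let $d_a$ be the number of edges meeting a cell $a$.

The partition is *$K$-spread* if, for every cell $a$ and vertex $w$ with $a\ne\{w\}$, at most $d_a/K$ edges meet both $a$ and $w$. This forces $K\le n$. The gap of the partition is the gap of the multigraph obtained by contracting the cells. If all cells are points, then $K$-spread means $d\ge K$.

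Let $\mathcal U\subseteq\mathbb R^I$ consist of the functions that, on each block, are linear functions of $u_i$. Define $\mathcal V\subseteq\mathbb R^J$ likewise. Let $\mathcal U\otimes\mathcal V$ be the space of matrices with columns in $\mathcal U$ and rows in $\mathcal V$. Set
$$T=\{(\xi_i^\top v_j+u_i^\top\psi_j)_{ij}:\ \xi\in\mathcal U^r,\ \psi\in\mathcal V^r\},\qquad {\rm dist}_H(\Delta)=\min_{\Delta'\in T}\|\Delta-\Delta'\|_H,$$
$$G_1=\frac1m\sum_id_iu_iu_i^\top,\qquad G_2=\frac1m\sum_jd_jv_jv_j^\top .$$
When working on $H$, we write $L^\star$ for its restriction to $I\times J$.

**Lemma 2.** *Fix $H$ and a $K(\gamma)$-spread partition with gap $\gamma>0$. With probability $1-O(n^{-6})$, the following hold.*

*(a) The factors in each block span $\mathbb R^r$, and the eigenvalues of $G_1,G_2$ lie in $[1/2,2]$.*

*(b) Every $\Delta\in T$ has a representation with*
$$\sum_id_i|\xi_i|^2+\sum_jd_j|\psi_j|^2\le\frac4\gamma\|\mathcal P_H\Delta\|_{\rm F}^2 .$$

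*(c) There is a matrix $Z$ supported on $H$, with $\|Z\|_{\rm F}\le2\sqrt{rm}$, such that*
$$\|L^\star+\Delta\|_H\ge\|L^\star\|_H+\langle Z,\Delta\rangle+\frac\gamma4\,{\rm dist}_H(\Delta)\qquad\text{for all }\Delta\in\mathcal U\otimes\mathcal V .$$

The proof is in Appendix A.

**Step 3: Controlling the noise.** Identify $\mathbb R^H$ with the matrices supported on $H$. The next lemma is proved in Appendix B.

**Lemma 3.** *Let $d\ge\log n$ and $q=10\log n$. Let $\chi\in\mathbb R^H$ have independent centered entries of sub-Gaussian norm $O(1)$, and let $\Pi$ be a fixed orthogonal projection on $\mathbb R^H$. The $L^q$ norms of*
$$\|D_1^{-1/2}(\chi-\Pi\chi)D_2^{-1/2}\|,\qquad\|\Pi\chi\|_{\rm F},\qquad\|\Pi\chi\|_\infty$$
*are, respectively, $O(d^{-1/2})$, $O(\sqrt{{\rm rank}\,\Pi+\log n})$ and $O(\sqrt{\log n\,\max_e\Pi_{ee}})$.*

By Markov's inequality, a variable exceeds three times its $L^q$ norm with probability at most $n^{-10}$.

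In Sections 3.1 and 3.2, all cells are points and $\Pi$ projects onto $\mathcal P_HT$. Lemma 2(b) and the bound $\Delta_{ij}^2\le2\nu(|\xi_i|^2+|\psi_j|^2)$ on $T$ give
$$\max_e\Pi_{ee}\le\frac{8\nu}{\gamma d},\qquad\text{while}\qquad {\rm rank}\,\Pi\le r(|I|+|J|)\le\frac{2rm}d .\tag{2}$$
Since $\chi-\Pi\chi$ is orthogonal to $T$, every $\Delta$ obeys
$$|\langle\chi,\Delta\rangle|\le|\langle\Pi\chi,\Delta\rangle|+\|D_1^{-1/2}(\chi-\Pi\chi)D_2^{-1/2}\|\,{\rm dist}_H(\Delta).\tag{3}$$

### 3.1 Proof of Theorem 1

Let $\Delta=\widehat L-L^\star$, and put
$$x=\|\mathcal P_H\Delta\|_{\rm F},\quad y={\rm dist}_H(\Delta),\quad\theta=\|\mathcal P_HE\|_{\rm F},\quad\widehat\theta=\|\mathcal P_H(E-\Delta)\|_{\rm F}.$$
The degree condition gives $\lambda\|Z\|_{\rm F}\le1/2$. Optimality of $\widehat L$ and Lemma 2(c) give
$$\widehat\theta-\theta\le\lambda\|Z\|_{\rm F}\,x-\lambda\gamma y/4 .$$
If $\sigma=0$, this forces $x=y=0$. Otherwise, multiply by $\widehat\theta+\theta\in[\theta,2\theta+x]$ to obtain
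$$x^2-2\langle\mathcal P_HE,\Delta\rangle\le 2\lambda\theta\|Z\|_{\rm F}\,x+x^2/2-\lambda\theta\gamma y/4 .$$
Note that $m\ge d^2$. With probability $1-O(n^{-10})$, Bernstein's inequality gives $\sigma\sqrt m/2\le\theta\le2\sigma\sqrt m$, and Lemma 3 with (2) and (3) gives
$$|\langle\mathcal P_HE,\Delta\rangle|\lesssim\sigma x\sqrt{rm/d}+\sigma y/\sqrt d .$$
Since $\lambda\theta\gamma\ge C_\lambda\sigma/(2\sqrt d)$, a large $C_\lambda$ absorbs the last term. Thus $x^2+\sigma y/\sqrt d\lesssim\sigma x\sqrt{rm/d}/\gamma$, and so
$$x^2+\frac{\sigma y}{\sqrt d}\lesssim\frac{\sigma^2rm}{\gamma^2d}.\tag{4}$$
This proves the first bound.

For the second, write $\Delta=\Delta'+\Delta''$ with $\Delta'\in T$ and $\|\Delta''\|_H=y$. Then $\|\Delta''\|_{\rm F}\le y/d$. By Lemma 2(a) and (b),
$$d^2\|\Delta'\|_{\rm F}^2\le\sum_{i,j}d_id_j(\Delta'_{ij})^2\le\frac{16m}\gamma\|\mathcal P_H\Delta'\|_{\rm F}^2\le\frac{16m}\gamma\Big(x+\frac yd\Big)^2 .$$
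Finally, $x+y/d\lesssim\sigma rm/(\gamma^2d^{3/2})$ by (4). ∎

### 3.2 Proofs of Theorem 2 and Corollary 1

Let $\Omega_0$ be the set of edges remaining when $m_t$ first falls below $32nK(\gamma_0/2)$. Fix a piece $H$ removed before that time. It has $d\ge4K(\gamma_0/2)$. Let $H'$ be its graph of edges not held out, and set $\chi_e=-1$ on $H'$ and $\chi_e=1$ on $H\setminus H'$.

**The fit on $H'$.** With probability $1-O(n^{-9})$, Chernoff's bound shows that each degree in $H'$ equals $(1+O(\sqrt{\log n/d}))d_w/2$. Lemma 3 with $\Pi=0$ then shows that the normalized adjacency matrices of $H$ and $H'$ differ by $O(\sqrt{\log n/d})$. Hence $H'$ has the same vertices as $H$, has gap at least $\gamma_0/2$, and satisfies $\|\cdot\|_H\le4\|\cdot\|_{H'}$.

Theorem 1 therefore applies to $H'$, which settles the case $\sigma=0$. For $\sigma>0$, (4) shows that the error $\Delta$ satisfies
$$\|\mathcal P_{H'}\Delta\|_{\rm F}^2\le R,\qquad\frac\sigma{\sqrt d}{\rm dist}_H(\Delta)\le R,\qquad R=\frac{C\sigma^2rm}{\gamma_0^2d}.\tag{5}$$

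**The held-out entries.** Condition on an $L^\star$ for which Lemma 2 holds on $H$. Let $R_1$ be a large constant multiple of $R$, and define
$$\mathcal S=\Big\{B:\ \sum_{e\in H}\ell_\sigma(B_e)\le R_1,\ \ \frac{\sigma}{\sqrt d}{\rm dist}_H(B)\le R\Big\}.$$
The function $\ell_\sigma$ is $2\sigma$-Lipschitz and vanishes at zero. The contraction principle [LT91, Theorem 4.12] gives
$$\Big\|\sup_{\mathcal S}\Big|\sum_e\chi_e\ell_\sigma(B_e)\Big|\Big\|_{L^q}\le4\sigma\Big\|\sup_{\mathcal S}|\langle\chi,B\rangle|\Big\|_{L^q}.$$
For $B\in\mathcal S$, the entries on $H$ of size at most $\sigma$ have $\ell_2$ norm at most $\sqrt{R_1}$. The others have $\ell_1$ norm at most $R_1/\sigma$. By (2), (3) and Lemma 3, the right side is therefore
$$O\Big(\sqrt{RR_1}+R_1\sqrt{\nu\log n/(\gamma_0d)}+R\Big)\le R_1/6 .$$
So the supremum on the left is at most $R_1/2$ with probability $1-n^{-10}$.

Suppose that $\sum_H\ell_\sigma(\Delta_e)>R_1$. Scale $\Delta$ down to a matrix $B$ for which this sum equals $R_1$. By (5), $B\in\mathcal S$ and
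$$R_1=2\sum_{H'}\ell_\sigma(B_e)+\sum_H\chi_e\ell_\sigma(B_e)\le2R+R_1/2,$$
which is a contradiction. The loss on $H$ is thus $O(R)$.

**Summation.** Pieces from round $t$ have minimum degree at least $m_t/(8n)$, so their ratios $m/d$ sum to at most $8n$. There are $O(\log n)$ rounds and $O(n\log n)$ pieces. The total loss is $O(\sigma^2rn\log n/\gamma_0^2)$, and a union bound proves Theorem 2.

For Corollary 1, an entry $e$ is observed and held out with probability $p_e/2$. Conditionally on this event, $\widehat L_e-L^\star_e$ has the law of $\widetilde L_e-L^\star_e$. The sum in the corollary is therefore twice the expected total clipped loss on the held-out entries. For $\sigma>0$ we have $\min\{1,x^2/\sigma^2\}\le\ell_\sigma(x)/\sigma^2$, so Theorem 2 bounds this total by
$$n(\nu\log n)^C+O(nr\log^5n)+n^2O(n^{-3}).$$
For $\sigma=0$, use the exactness statement instead. ∎

### 3.3 Proof of Theorem 3(a)

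Let $K_0=32K$, $K_1=32K_0$ and $k=K_0K_1$. Here $K$ is the largest integer for which $\Omega$ is $2k$-connected. The hypothesis ensures $K\ge K(\gamma_0)$.

Call a set of vertices *solved* if we know $\Gamma u_i$ for its rows and $\Gamma^{-\top}\Lambda v_j$ for its columns, for one unknown invertible matrix $\Gamma$. We maintain a partition of all vertices into *groups*. Each group is a single vertex or a solved set of at least $K_0$ vertices. Initially all groups are single vertices. We repeatedly make the first available move below.

**Move 1: absorbing a vertex.** Suppose a single-vertex group has $K_1$ neighbors in one solved group. With probability $1-O(n^{-8})$ their factors span $\mathbb R^r$; this is Lemma 4, applied to each entry of their average outer product minus $I_r$. A linear system then gives the factor of the vertex, and we add it to that group.

If a solved group misses fewer than $k$ vertices, then every missing vertex has at least $k\ge K_1$ neighbors in it. In that case we absorb them all and output $L^\star$.

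**Move 2: merging groups.** Suppose Move 1 is unavailable and there are $h$ groups.

*Choosing edges.* Each group picks $k$ edges that leave it and have distinct outer endpoints. A solved group picks at most $K_1$ edges at each of its own vertices.

A single vertex can do this because its degree is at least $2k$. For a solved group, make $K_1$ copies of each of its vertices and apply König's theorem to the leaving edges. If there were no matching of size $k$, fewer than $k$ vertices would cover these edges, and fewer than $k/K_1=K_0$ of them would lie in the group. The group has at least $K_0$ vertices and its complement at least $k$. The cover would therefore disconnect $\Omega$, which is impossible.

By symmetry, assume that at least half of the picks have a row as their inner endpoint. These picks form a simple graph with $m\ge hk/2$ edges.

*Forming cells.* Make every column of degree above $K_1$ a point. Partition the other columns by group, and partition the rows by group. Assign threshold $K_0$ to the high-degree columns and to the single-vertex groups. Assign threshold $KK_1$ to all other cells. The thresholds sum to at most
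$$K_0m/K_1+2hKK_1\le m/32+m/8<m/4 .$$
Lemma 1, applied to the contracted multigraph, gives a nonempty subgraph $H$ that meets all thresholds and has gap at least $\gamma_0$.

This partition of $H$ is $K$-spread. Cells with threshold $K_0$ are points of degree at least $K$. For a cell with threshold $KK_1$, each vertex meets at most $K_1$ of its edges:

- For a row cell, this follows from the choice of edges.
- For a column cell, its own columns have degree at most $K_1$, as do all rows in solved groups. Any other row has fewer than $K_1$ neighbors in the cell, because Move 1 is unavailable.

In particular, the cells with threshold $KK_1$ are blocks.

*Solving.* The spaces $\mathcal U,\mathcal V$ can be computed from the solved groups. Minimize the objective in (1) over $\mathcal U\otimes\mathcal V$, with $\lambda=1/(4n^2)$. Then $\lambda\|Z\|_{\rm F}\le1/2$. By Lemma 2(c), the objective at $L^\star+\Delta$ exceeds its value at $L^\star$ by at least
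$$\tfrac12\|\mathcal P_H\Delta\|_{\rm F}+\tfrac{\lambda\gamma}4\,{\rm dist}_H(\Delta).\tag{6}$$
By Lemma 2(b), expression (6) is a norm. Hence the minimizer is $L^\star_{I\times J}$.

By Lemma 2(a), this matrix has rank $r$, so factoring it solves $I\cup J$. The factors of each block span $\mathbb R^r$, so its entire group can be converted to the new coordinates. We merge all groups that own a row cell or a column block of $H$.

If $H$ has a column point, its edges come from at least $K_0$ distinct groups. Otherwise $H$ has a column block, whose solved group merges with a different group. In both cases the number of groups falls, and the new group has at least $K_0$ vertices.

The procedure therefore ends within $2n$ moves. Every group, graph and partition that it uses depends only on $\Omega$, so a union bound over the moves is valid. This proves (a). Part (b) is proved in Appendix C. ∎

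## 4 Prior art

**Non-uniform sampling.** Degree-weighted nuclear norms go back to Salakhutdinov and Srebro [SS10]. Negahban and Wainwright [NW12] treat product distributions. Klopp [Klo14] treats sampling probabilities that are bounded below, and includes a square-root estimator. Foygel et al. [FSSS11] allow arbitrary distributions. The bounds in these papers depend on the size of $L^\star$ and do not give exact recovery. Semi-random algorithms [KLL+24] reach high accuracy, but need every entry to have a minimum sampling probability.

**Deterministic patterns.** Bhojanapalli and Jain [BJ14] prove exact recovery on nearly optimal spectral expanders, under an additional incoherence condition. The results of [LS13, FNP+21] apply to general patterns, with an error term that depends on the signal. Chen, Xi and Yu [CXY24] use network flows to handle arbitrary patterns for additive and rank-one matrices. These works do not need Assumption 1. We use it to obtain general rank, general patterns and vanishing error together.

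**Identifiability.** Singer and Cucuringu [SC10] relate unique completion to graph rigidity. Villányi [Vil25] proved that high connectivity implies generic rigidity, and bipartite analogues appear in [GJJV25]. These are statements about identifiability and supply no completion algorithm. Theorem 3 is an algorithmic counterpart.

**Proof techniques.** The square-root loss comes from [BCW11]. Bounding a Neumann series for a dual certificate by moments is the method of Candès and Tao [CT10], where the randomness lies in the edges. Lemma 1 follows [KVV04]. Guruswami et al. [GHKM23] combine expander decomposition with exactness of a semidefinite program to solve semi-random constraint problems, and Algorithm 1 follows that plan.

## 5 Discussions

Our results show that independent sampling is not needed for convex matrix completion. Randomness in the order of the rows and columns suffices. Three questions remain.

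- *Sharp dependence on the rank.* Can the exceptional set in Theorem 2 be reduced to $nr\,{\rm polylog}\,n$ entries?
- *Entrywise error at a fixed noise level.* A quantitative form of Theorem 3(b) should involve an effective resistance that accounts for vertex cuts.
- *Informative missingness.* It is open whether Theorem 2 has a polynomial-time analogue when the pattern may depend on the factors.

## Appendix A. Proof of Lemma 2

### A.1 Products of diffuse matrices

Put $\zeta_i=u_iu_i^\top-I_r$ for rows and $\zeta_j=v_jv_j^\top-I_r$ for columns. Their entries are centered and bounded by $\nu$. A *monomial* is an entry of some $\zeta_w$, or a product of two such entries at distinct vertices. We say that it *involves* those vertices.

A random matrix $N$ is *$\beta$-diffuse* if $N_{xy}=\sum_zc_{xyz}z$, where $z$ runs over monomials and the coefficients are deterministic, with
$$\sum_{y,z}|c_{xyz}|\le\beta,\qquad\sum_{y,\ z\text{ involving }w}|c_{xyz}|\le\beta/K$$
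for every row $x$ and vertex $w$. If $B$ is deterministic, then $NB$ is $\beta\|B\|_{\infty\to\infty}$-diffuse.

**Lemma 4.** *Let $N$ be square, of size at most $n^5$, and $\beta$-diffuse with $\beta\ge1$. Suppose $0<\eta<1$ and $C(\beta\nu^2/\eta)^3\log^2n\le K\le n$. With probability $1-n^{-10}$,*
$$\sum_{t\ge1}\|N^t\|_\infty\le\eta .$$
*If $N^\top$ is also $\beta$-diffuse, then $\|N\|\le\eta$ with the same probability.*

*Proof.* Fix $s\le K/4$. Consider functions $f_w$ of the factors at no more than $2s$ distinct vertices, at least $p$ of which are centered. We claim that
$$\Big|\mathbb E\prod_wf_w\Big|\le(4s/n)^{p/2}\prod_w\sup|f_w| .\tag{7}$$
Take a centered $f_w$ and condition on the factors at the other vertices of the product. Suppose $b\le2s$ of them lie on the same side as $w$. The conditional mean of $f_w$ is then $-1/(n-b)$ times the sum of its values at those $b$ factors. Each resulting product retains at least $p-2$ centered functions, and $b/(n-b)\le4s/n\le1$. Induction proves (7).

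Now take an entry of a product of $t$ $\beta$-diffuse matrices and expand its $q$th power. This is a sum over sequences of $s=qt$ steps, each of which chooses a column index and a monomial. Call a step *old* if its monomial involves a vertex from an earlier step.

Given the earlier steps, the old choices have total absolute coefficient at most $2s\beta/K$. So the sequences with a prescribed set of $k$ old steps have total weight at most $\beta^s(2s/K)^k$.

The other $s-k$ steps involve pairwise disjoint sets of vertices, and the old steps touch at most $2k$ of these sets. At least $(s-3k)_+$ vertices therefore occur exactly once. Since $k+(s-3k)_+/2\ge s/3$, summing (7) over the $2^s$ possible sets of old steps bounds the expectation by
$$\big(2\beta\nu^2(4s/K)^{1/3}\big)^s .$$

Take $q=2\lceil15\log n\rceil$ and $t\le q$. The base is then at most $\eta/12$. Markov's inequality and a union bound give $\|N^t\|_\infty\le(\eta/4)^t$ for all $t\le q$. It follows that $\|N^q\|_{\infty\to\infty}\le n^54^{-q}\le1/2$, so $\|N^{t+q}\|_\infty\le\|N^t\|_\infty/2$ for every $t$. This proves the first claim.

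For the second, the same bound applies to the entries of $(NN^\top)^{q/2}$. Taking the trace gives $\|N\|^q\le n^5(\eta/4)^q$. ∎

### A.2 A mixing inequality

Let $\rho=\nu\log n/\gamma$ and $\eta=\rho^{-C_1}$. We write $\delta$ for any scalar, vector or operator of norm at most $\rho^c\eta$, where the constant $c$ does not depend on $C_1$. Choose $C_1$ so that every $\delta$ below has norm at most $\gamma/100$. Then choose $C_0$ so that Lemma 4 applies wherever it is used. It is used for $O(r^4)$ matrices, so the total failure probability is $O(n^{-6})$.

Regard functions of vertices as functions on the edges of $H$. In this appendix, inner products and norms of such functions are averages over edges. Let $P_1$, $P_2$ and $P_0$ be the orthogonal projections that average over row cells, over column cells and over all edges. By the definition of the gap,
$$Q=P_1P_2-P_0=(I-P_0)P_1P_2=P_1P_2(I-P_0)\quad\text{has}\quad\|Q\|=1-\gamma .$$

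For $e=(i,j)$, let $X_e=u_iu_i^\top$. Set $(\widetilde X_e,\widehat X_e)=(X_e,I)$ if $i$ lies in a block, and $(I,X_e)$ if $i$ is a point. Define $Y,\widetilde Y,\widehat Y$ from $v_j$ in the same way. The following estimates hold, together with their versions with rows and columns exchanged.

1. On every row cell, the averages of $\widetilde X$, $Y$ and $\widetilde X\otimes Y$ equal $I+\delta$.
2. If $z$ is multiplication by an entry of $\widetilde X-I$, an entry of $\widetilde Y-I$, or a product of one of each, then $\|P_1zP_2\|\le\eta$.
3. If $z$ is multiplication by an entry of $\widehat Y-I$, then $\|P_1P_2zP_2P_1\|\le\eta$.

All three follow from Lemma 4 and the spread condition. For the first, put the cell averages of each monomial on the diagonal of a $1$-diffuse matrix. For the second, both $P_1zP_2$ and $P_2zP_1$ are $1$-diffuse. For the third, $z$ commutes with $P_2$, so the operator is symmetric and equals the $1$-diffuse matrix $P_1zP_2P_1$.

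Estimate 1 shows that each block spans $\mathbb R^r$ and that $G_1,G_2=I+\delta$. This proves Lemma 2(a).

**Lemma 5.** *Let $s\le r$, $\xi\in\mathcal U^s$ and $\psi\in\mathcal V^s$, with $P_0(u\xi^\top)=0$. On the event above, every orthogonal map $W$ of $\mathbb R^{r\times s}$ satisfies*
$$|\langle u\xi^\top,W(v\psi^\top)\rangle|\le(1-\gamma/2)\|\xi\|\|\psi\| .$$

*Proof.* Normalize $\|\xi\|=\|\psi\|=1$. We can write $u\xi^\top=\widetilde Xx$ and $x=\widehat X^{1/2}x'$, with $x,x'$ constant on row cells:

- On a block where $\xi_i=\Xi^\top u_i$, take $x=x'=\Xi$.
- At a point, take $x=u_i\xi_i^\top$ and $x'=x/|u_i|$, with $x'=0$ if $u_i=0$.

Estimate 1 gives $\|x'\|\le1+\delta$. Define $y,y'$ from $\psi$ in the same way.

By estimate 2, $\langle\widetilde Xx,W\widetilde Yy\rangle=\langle x,Wy\rangle+\delta$. The same estimate gives $P_0x=-P_0P_2(\widetilde X-I)P_1x=\delta$. The quantity to be bounded therefore equals
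$$\langle x',\widehat X^{1/2}WQ\widehat Y^{1/2}y'\rangle+\delta .$$
Estimate 3 gives $Q\widehat YQ^\top=QQ^\top+\delta$ and $Q^\top\widehat XQ=Q^\top Q+\delta$. Since $W$ is orthogonal and commutes with $Q$,
$$\|\widehat X^{1/2}WQ\widehat Y^{1/2}\|^2=\|\widehat X^{1/2}QQ^\top\widehat X^{1/2}\|+\delta=\|Q^\top\widehat XQ\|+\delta=(1-\gamma)^2+\delta .$$
This proves the lemma. ∎

**Proof of Lemma 2(b).** Replacing $(\xi,\psi)$ by $(\xi-S^\top u,\psi+Sv)$ does not change $\Delta$. With $S=G_1^{-1}P_0(u\xi^\top)$, we may assume $P_0(u\xi^\top)=0$. Estimate 1, applied cell by cell, gives
$$\|\xi^\top v\|^2=(1+\delta)\|\xi\|^2,\qquad\|u^\top\psi\|^2=(1+\delta)\|\psi\|^2\tag{8}$$
for all $\xi\in\mathcal U^r$ and $\psi\in\mathcal V^r$. The cross term $\langle\xi^\top v,u^\top\psi\rangle$ is bounded by Lemma 5, with $W$ equal to transposition. Hence
$$\tfrac1m\|\mathcal P_H\Delta\|_{\rm F}^2\ge\tfrac\gamma4(\|\xi\|^2+\|\psi\|^2).\qquad∎$$

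### A.3 Construction of the certificate

**Step 1: A deterministic flow.** For a function $F:H\to\mathbb R^{r\times r}$ and constant matrices $S_1,S_2$, define
$$\begin{aligned}\mathcal M(F,S_1,S_2)&=\big(P_1[\widetilde X(FY-S_1)],\ P_2[(XF-S_2)\widetilde Y],\ S_2\big),\\ \mathcal M_0(F,S_1,S_2)&=\big(P_1F-S_1,\ P_2F-S_2,\ S_2\big).\end{aligned}$$
The target space has $r^2$ coordinates for each cell and $r^2$ for the last component.

We construct a right inverse $\mathcal R$ of $\mathcal M_0$. Given $(f,g,S)$, let $f^\circ=f-P_0f$ and $g^\circ=g-P_0g$. Set $S_2=S$, $S_1=S+P_0(g-f)$, and
$$F=S+P_0g+\sum_{t\ge0}(I-P_2)(P_1P_2)^tf^\circ+\sum_{t\ge0}(I-P_1)(P_2P_1)^tg^\circ .$$
Applying $P_1$ to the first series gives $f^\circ$ by telescoping, and applying $P_2$ gives zero. The second series behaves symmetrically. Thus $\mathcal M_0\mathcal R=I$.

Moreover, $\|(P_1P_2)^tf^\circ\|_\infty\le\min\{1,\sqrt m(1-\gamma)^t\}\|f^\circ\|_\infty$, and likewise for $g^\circ$. It follows that $\|\mathcal R\|_{\infty\to\infty}\lesssim\log n/\gamma$.

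**Step 2: Correcting the flow.** By the spread condition, $\mathcal M-\mathcal M_0$ is $4r^2$-diffuse. Here we use that the equations of a point do not involve the point's own factor. So $N=(\mathcal M-\mathcal M_0)\mathcal R$ is $O(r^2\log n/\gamma)$-diffuse. By Lemma 4, $\mathcal M\mathcal R=I+N$ is invertible and $\|(I+N)^{-1}-I\|_\infty\le\eta$.

Let $O$ be the orthogonal polar factor of $G_1^{1/2}\Lambda G_2^{1/2}$. Put $W_0=G_1^{-1/2}OG_2^{-1/2}$ and $S=G_1W_0=O+\delta$. Define
$$(F,S_1,S_2)=\mathcal R(I+N)^{-1}(0,0,S),\qquad Z_e=u_i^\top F_ev_j .$$
Then $\mathcal M(F,S_1,S_2)=(0,0,S)$. The vector $(0,0,S)$ has at most $r^2$ nonzero coordinates, and $\mathcal R(0,0,S)=(S,S,S)$. Therefore
$$F_e=O+\delta\quad\text{uniformly in }e.\tag{9}$$
Combining (9) with (8) for $\xi=O^\top u$ gives $\|Z\|_{\rm F}\le2\sqrt{rm}$.

**Step 3: The action on $T$.** Take $\xi\in\mathcal U$ and $\psi\in\mathcal V$. As in Lemma 5, $u\xi=\widetilde Xx$ and $v\psi=\widetilde Yy$ with $x,y$ constant on cells. The equations for $F$ give
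$$P_0(\xi Zv^\top)=P_0(\xi u^\top)S_1,\qquad P_0(uZ\psi)=G_1W_0\,P_0(v\psi).$$
Letting $\xi$ and $\psi$ run over the coordinates of $u$ and $v$ yields
$$G_1S_1=P_0(uZv^\top)=G_1W_0G_2 .$$
So $S_1=W_0G_2$. The two identities now say that $\langle Z,\Delta\rangle=\langle Z^\circ,\Delta\rangle$ for all $\Delta\in T$, where
$$Z^\circ_{ij}=\frac{d_id_j}m\,u_i^\top W_0v_j,\qquad (i,j)\in I\times J .$$

**Step 4: The action off $T$.** In the degree-weighted inner products, the coordinates of $G_1^{-1/2}u$ are orthonormal, as are those of $G_2^{-1/2}v$. The polar factor of $L^\star$ in these inner products is the kernel $u_i^\top W_0v_j$.

Given $\Delta\in\mathcal U\otimes\mathcal V$, obtain $\Delta_\perp$ by projecting its columns and rows off these two families of coordinates. Then $\Delta-\Delta_\perp\in T$ and $\langle Z^\circ,\Delta_\perp\rangle=0$. The subgradient inequality for the nuclear norm gives
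$$\|L^\star+\Delta\|_H-\|L^\star\|_H\ge\langle Z^\circ,\Delta\rangle+\|\Delta_\perp\|_H=\langle Z,\Delta\rangle-\langle Z,\Delta_\perp\rangle+\|\Delta_\perp\|_H .$$
Take a weighted singular value decomposition $\Delta_\perp=\sum_ls_l\,\xi^{(l)}\psi^{(l)\top}$, so that $\|\Delta_\perp\|_H=m\sum_ls_l$. Each $\xi^{(l)}\in\mathcal U$ and $\psi^{(l)}\in\mathcal V$ has unit norm, and $P_0(u\xi^{(l)})=0$. Lemma 5 with $W=O$, together with (9), gives
$$\tfrac1m|\langle Z,\xi^{(l)}\psi^{(l)\top}\rangle|\le1-\gamma/2+\delta\le1-\gamma/4 .$$
Thus $\langle Z,\Delta_\perp\rangle\le(1-\gamma/4)\|\Delta_\perp\|_H$. Since $\|\Delta_\perp\|_H\ge{\rm dist}_H(\Delta)$, this proves Lemma 2(c). ∎

## Appendix B. Proofs of Lemmas 1 and 3

**Proof of Lemma 1.** Apply the following two operations until neither is possible, discarding isolated vertices.

1. Delete a vertex whose degree is below its threshold. This removes at most $m/4$ edges in total.
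2. If a component has gap below $\gamma_0$, the sweep in Cheeger's inequality finds a set $S$ with at most half of its volume and at most $\sqrt{2\gamma_0}\,{\rm vol}(S)$ leaving edges. Delete these edges.

In the second operation, charge $\sqrt{2\gamma_0}$ to each edge endpoint in $S$. Whenever an endpoint is charged, the volume of its component at least halves. The total charge is therefore $O(m\sqrt{\gamma_0}\log n)\le m/4$. ∎

**Proof of Lemma 3.** We use two known results, in which $g$ is standard Gaussian.

- Talagrand's comparison theorem [Ver18, Sections 8.5–8.6]: if $\langle\chi',s\rangle$ has sub-Gaussian norm $O(|s|)$ for all $s$, then for every bounded set $\mathcal S$,
$$\big\|\sup_{\mathcal S}|\langle\chi',s\rangle|\big\|_{L^q}\lesssim\mathbb E\sup_{\mathcal S}|\langle g,s\rangle|+\sqrt q\,\sup_{\mathcal S}|s| .$$
- The bound of Bandeira and van Handel [BvH16]:
$$\mathbb E\|(b_{ij}g_{ij})\|\lesssim\max_i|b_{i\cdot}|+\max_j|b_{\cdot j}|+\sqrt{\log n}\,\max_{i,j}|b_{ij}| .$$

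Both $\Pi\chi$ and $\chi-\Pi\chi$ satisfy the hypothesis of the comparison theorem.

For the first claim, let $\mathcal S$ consist of the matrices $\mathcal P_H(D_1^{-1/2}xy^\top D_2^{-1/2})$ with $|x|=|y|=1$. Its radius is at most $1/d$. The second result, with $b_{ij}=(d_id_j)^{-1/2}$ on $H$, bounds its Gaussian supremum by $O(d^{-1/2})$.

For the second claim, take $\mathcal S$ to be the unit ball of the range of $\Pi$. The third holds because each of the at most $n^2$ coordinates $(\Pi\chi)_e$ has sub-Gaussian norm $O(\sqrt{\Pi_{ee}})$. ∎

## Appendix C. Proof of Theorem 3(b)

Fix $L^\star$ in the event of Section 3.3, and let $\tau=\|E\|_{\rm F}\to0$. Constants may now depend on $L^\star$ and $\Omega$.

**Injectivity.** Suppose $\Delta_{ij}=\xi_i^\top v_j+u_i^\top\psi_j$ vanishes on $\Omega$. We show by induction over the moves that, on each solved group, $(\xi_i,\psi_j)=(S^\top u_i,-Sv_j)$ for some matrix $S$.

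Move 1 preserves this property because the neighboring factors span $\mathbb R^r$. In Move 2, the induction hypothesis places $\Delta_{I\times J}$ in $T$, so $\Delta_{I\times J}=0$ by Lemma 2(b). Since $G_1,G_2$ are invertible, the property holds on $I\cup J$ with a single $S$. This $S$ agrees with that of each solved group being merged, because blocks span $\mathbb R^r$.

At the end one group contains all vertices, so $\Delta=0$. Hence $\mathcal P_\Omega$ is injective on $T^\star$.

**Stability.** Run the same moves on the noisy data. Solve linear systems by least squares, and factor each minimizer by its balanced rank-$r$ truncated SVD. We claim that each solved group has estimates $\Gamma u_i+O(\tau)$ and $\Gamma^{-\top}\Lambda v_j+O(\tau)$, with $\Gamma$ and $\Gamma^{-1}$ bounded.

The least-squares steps preserve this claim because their design matrices have full rank. In Move 2, the projection onto the estimated space $\mathcal U\otimes\mathcal V$ has error $O(\tau)$, and the objective changes by at most $\tau$. The objective is Lipschitz and its minimizers are bounded. Therefore, projecting a noisy minimizer onto the true space gives a point whose noiseless objective is within $O(\tau)$ of optimal.

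Since (6) is a norm, the minimizer is within $O(\tau)$ of $L^\star_{I\times J}$. That matrix has rank $r$, so the balanced factors have the claimed form.

**The final fit.** We have obtained a rank-$r$ matrix within $O(\tau)$ of $L^\star$. Its tangent space $\widehat T$ is within $O(\tau)$ of $T^\star$, and $L^\star$ is at distance $O(\tau^2)$ from $\widehat T$. By injectivity, the least-squares operator for a subspace depends smoothly on that subspace near $T^\star$. Minimizing $\|\mathcal P_\Omega(L-M)\|_{\rm F}$ over $\widehat T$ therefore gives $L^\star+\Delta_{\rm or}+O(\tau^2)$. ∎
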